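\documentclass[aps,pre,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\pf}{\noindent{\em Proof. }}
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title{Local Eigenvalue Statistics of Smooth Wigner Matrices Confined by Hard Walls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove universality of local eigenvalue statistics for non-Gaussian real symmetric and complex Hermitian $(N\times N)$ matrices conditioned on events whose probability can be as small as $\exp(-CN^2)$. The entries are independent with densities $e^{-U}$, where $U$ is quadratically confining and $U''$ is bounded. When the matrix is conditioned to be positive definite, its lowest eigenvalues, multiplied by the total force on the wall, converge to the hard-edge Bessel process. For standardized entries with uniformly convex $U$, the same holds for a wall anywhere inside the Wigner sea. In the bulk, the ratios of consecutive spacings follow the Gaudin--Mehta law at all but $o(N)$ labels, whether one imposes one wall, two walls or a prescribed index. Both results follow from theorems that do not assume independence. The bulk theorem needs only an upper bound $N^{1-\epsilon}$ on the Hessian of minus the log-density, together with two moment bounds.
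\end{abstract}
\maketitle

\section{Introduction}

A large random matrix with independent entries is almost never positive definite. When the matrix models the Hessian of a landscape or the stability of an equilibrium, however, these exceptional samples are the ones that are observed \cite{May,AE}. Dean and Majumdar \cite{DM} analyzed them in the Gaussian ensembles by placing a hard wall in the Coulomb gas of eigenvalues. They found that positivity has probability $\exp[-\beta(\ln 3)N^2/4]$ to leading order, where $\beta$ is the Dyson index. They also found that the constrained density of states diverges as an inverse square root at the wall, so that a stable vacuum carries many nearly massless modes.

This analysis can be made rigorous through the large deviation principle of Ben Arous and Guionnet \cite{BAG}; see \cite{WZ} for a recent general treatment. It depends on the explicit joint law of the eigenvalues, which is lost when the independent entries are not Gaussian. Large deviation rates are in fact known to depend on the law of the entries \cite{BC,CDG}. Which features of the constrained Gaussian ensembles are then universal? We show that the local statistics are, both at the wall and in the bulk, for a broad class of smooth entry laws.

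We consider real symmetric ($\beta=1$) and complex Hermitian ($\beta=2$) matrices, with norm $|M|=(\tr M^2)^{1/2}$ and eigenvalues $\lambda_1\le\dots\le\lambda_N$. The real coordinates of $M$ are its diagonal entries and the real (and, for $\beta=2$, imaginary) parts of the entries above the diagonal. We call $M$ a {\em smooth Wigner matrix} if these coordinates are independent and each has a density $e^{-U}$, with $U\in C^2(\mathbb R)$ and
\begin{equation}
|U''(x)|\le C_0,\qquad xU'(x)\ge x^2/C_0-C_0 .
\label{smooth}
\end{equation}
The function $U$ may vary with the coordinate and with $N$, but $C_0$ is fixed. It need not be even or convex. For example, any bounded random variable plus an arbitrarily small independent Gaussian is allowed.

Two classical limit laws will appear. Let $T_k$ be a random positive definite $(k\times k)$ matrix with density proportional to $e^{-\tr T}$, and let $t_1<\dots<t_k$ be its eigenvalues. For each fixed $j$,
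\begin{equation}
(kt_1,\dots,kt_j)\Longrightarrow(\mathfrak b_1,\dots,\mathfrak b_j)\in(0,\infty)^j\qquad(k\to\infty),
\label{bessel}
\end{equation}
where $\Longrightarrow$ denotes convergence in law. This is the case $a=2/\beta-1$ of the hard-edge limit theorem of \cite{RR}; see also \cite{For}. The points $\mathfrak b_i$ form the Bessel process, scaled so that $\Pb[\mathfrak b_1>t]=e^{-t}$.

In the bulk we use ratios of spacings, which require no knowledge of the density of states \cite{OH}. Fix $p\ge1$ and a Lipschitz function $f:\mathbb R^p\to[-1,1]$. For an increasing sequence with gaps $g_k=\lambda_{k+1}-\lambda_k$, put
\begin{equation}
f_k=f\Big(\ln\frac{g_{k+1}}{g_k},\dots,\ln\frac{g_{k+p}}{g_k}\Big).
\end{equation}
Sums over $k$ run over the labels for which $f_k$ is defined. For the Gaussian ensembles, the convergence of the bulk correlation functions \cite{Mehta,AGZ} gives
\begin{equation}
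\frac1N\sum_k\E f_k\longrightarrow\langle f\rangle_\beta .
\label{GM}
\end{equation}
The limit is the average under the Gaudin--Mehta law, that is, the law of the successive gaps of the sine process seen from one of its points.

\begin{theorem}[The wall]\label{th:wall}
Let $M$ be a smooth Wigner matrix conditioned on $\lambda_1>\zeta\sqrt N$, with $\zeta$ fixed. Assume one of the following:

(a) $\zeta\ge0$;

(b) $\zeta>-2$, every $U$ satisfies $U''\ge1/C_0$, and before conditioning the entries are centered with $\E|M_{ij}|^2=1$ for $i\ne j$.

\noindent Let $\tau=\sum_iU_{ii}'(M_{ii})$, where $e^{-U_{ii}}$ is the unconditioned density of $M_{ii}$. Then $\tau$ is of exact order $N^{3/2}$ in probability, and for every $j$
\begin{equation}
\tau\,\big(\lambda_1-\zeta\sqrt N,\dots,\lambda_j-\zeta\sqrt N\big)\Longrightarrow(\mathfrak b_1,\dots,\mathfrak b_j).
\end{equation}
In case (b), $\tau$ can be replaced by its conditional mean.
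\end{theorem}

\begin{theorem}[The bulk]\label{th:bulk}
Fix $C>0$ and $0<\epsilon<1$. Let $M$ be a smooth Wigner matrix conditioned on an event of probability at least $e^{-CN^2}$. Suppose that the event is determined by $(\lambda_k)_{k\in\Lambda}$, for a deterministic set $\Lambda$ of at most $N^{1-\epsilon}$ labels. Then, for every $f$ and all deterministic weights $s_k\in[-1,1]$, which may depend on $N$,
\begin{equation}
\frac1N\sum_ks_k\big(f_k-\langle f\rangle_\beta\big)\longrightarrow0\quad\text{in probability}.
\label{univ}
\end{equation}
\end{theorem}

Theorem \ref{th:bulk} covers confinement to $[\zeta_1\sqrt N,\zeta_2\sqrt N]$ for any fixed $-\infty\le\zeta_1<\zeta_2\le\infty$, and any prescribed number of negative eigenvalues. With $s_k=1$, Eq. (\ref{univ}) says that the histogram of spacing ratios of a single sample is universal. Taking $s_k$ to be the sign of $\E f_k-\langle f\rangle_\beta$ gives $\sum_k|\E f_k-\langle f\rangle_\beta|=o(N)$, which is universality at all but $o(N)$ individual labels.

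Let us compare with earlier work. Hard-edge universality is known for invariant ensembles and log-gases \cite{KV,RW}, and for the small singular values of matrices with independent entries \cite{TV1}. Bulk universality is known for Wigner matrices \cite{ESY,TV2,EY}, for log-gases \cite{BEY}, and for entries with decaying correlations \cite{EKS}. The conditioned matrices considered here are not invariant, and their entries are dependent. The conditioning event can also be far smaller than the exceptional sets in those theorems. To our knowledge, their local statistics have not been determined before.

Our proofs do not require the probability of the conditioning event or the constrained density of states. At the wall, we show that the Schur complement onto a uniformly random subspace has an explicit limit law. Recovering eigenvalues from a small corner is an idea found in \cite{BO} and, for the inverse matrix, in \cite{TV1}.

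In the bulk, the main observation is that an upper bound on the Hessian makes the unknown force on the $k$-th eigenvalue monotone in $k$, up to a linear term. That force is therefore nearly constant on most blocks of labels. The comparison of conditioned blocks follows the strategy of \cite{BEY}. We also use loop equations in the spirit of \cite{BMP}, convexity in the gap variables as in \cite{ESY,EHL}, Maurey's concentration argument \cite{Mau}, and a net of tangent planes as in nonlinear large deviation theory \cite{Aug}.

Section II treats the wall. In Section III we prove a universality estimate for the Coulomb gas that is uniform over a class of convex external fields. Section IV reduces the bulk problem to this estimate, and Section V summarizes the results. The letters $c$ and $C$ denote positive constants that may change from line to line.

\section{The Eigenvalues Next to a Hard Wall}

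We first prove a statement that does not involve independence. Gradients and Hessians are taken with respect to the norm $|\cdot|$, and $M\succ w$ means $\lambda_1>w$.

\begin{theorem}\label{th:genwall}
Let $M$ have a density proportional to $e^{-\Phi(M)}$ on $\{M\succ w\}$, where $w$ and $\Phi\in C^2$ may depend on $N$. Put $\tau=\tr\nabla\Phi(M)$. Suppose that the Hessian of $\Phi$ has operator norm at most $C$, that $\E|\nabla\Phi|\le CN$, and that $\tau/N\to+\infty$ in probability. Then, for every $j$,
\[
\tau(\lambda_1-w,\dots,\lambda_j-w)\Longrightarrow(\mathfrak b_1,\dots,\mathfrak b_j).
\]
\end{theorem}

The quantity $\tau$ is the derivative of the energy $\Phi$ under a rigid shift of the spectrum, so we call it the total force on the wall. In the proof we translate so that $w=0$.

\subsection{The Schur Complement on a Random Subspace}

Fix $k$. Let $Q$ be a Haar distributed $(N\times k)$ matrix with orthonormal columns, independent of $M$, and let $\Pi=QQ^*$. The entry $\Pi_{aa}$ has the Beta law with parameters $\beta k/2$ and $\beta(N-k)/2$, and $\sum_b|\Pi_{ab}|^2=\Pi_{aa}$. It follows that
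\[
\E|\Pi_{ab}-(k/N)\delta_{ab}|^2\le2k/N^2 .
\]
For a deterministic self-adjoint $B$ and a deterministic $X\succ0$, a computation in their eigenbases now gives
\begin{align}
\E\Big|Q^*BQ-\frac{\tr B}N I_k\Big|^2&\le\frac{3k^2}{N^2}|B|^2,\label{haar1}\\
\E\Big|\frac NkX^{1/2}\Pi X^{1/2}-X\Big|^2&\le\frac2k(\tr X)^2.\label{haar2}
\end{align}
For the first inequality one may assume $\tr B=0$, in which case the left side equals $|B|^2(\E\Pi_{11}^2-\E|\Pi_{12}|^2)$.

Define $S=(Q^*M^{-1}Q)^{-1}$ and $\sigma=\tau/N$. We claim that
\begin{equation}
\sigma S\Longrightarrow T_k\qquad(N\to\infty).
\label{schur}
\end{equation}

Write $M$ in blocks with respect to the range of $Q$ and its orthogonal complement. Then $S=M_{11}-M_{21}^*M_{22}^{-1}M_{21}$, and $M\succ0$ exactly when $M_{22}\succ0$ and $S\succ0$. Condition on $(Q,M_{21},M_{22})$, and call the resulting family of matrices a {\em fiber}. On a fiber, $M=M_0+QSQ^*$ with $M_0$ fixed. The density of $S$ on the cone $\{S\succ0\}$ is proportional to $e^{-\phi(S)}$, where
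\[
\phi(S)=\Phi(M_0+QSQ^*),\qquad\nabla\phi(S)=Q^*\nabla\Phi(M)Q .
\]
The Hessian of $\phi$ has norm at most $C$.

Choose $a=a_N\to\infty$ so slowly that $\Pb[\sigma\ge a^4]\to1$, and put $r=a^{-2}$. Call a point of a fiber {\em typical} if
\[
\sigma\ge a^4\qquad\text{and}\qquad|\nabla\phi(S)-\sigma I_k|\le a .
\]
Apply Eq. (\ref{haar1}) conditionally on $M$, with $B=\nabla\Phi(M)$. Since $|\nabla\Phi|/N$ is tight, the sample is typical with probability tending to one.

We next show that $S$ is small. On $\{\tr S>r\}$ consider the map
\[
S\longmapsto S'=\Big(1-\frac r{2\tr S}\Big)S .
\]
It is injective, takes values in the cone, and has Jacobian at least $2^{-k^2}$. The matrix $S-S'$ is positive with trace $r/2$, so its norm is at most $r/2$. At a typical point Taylor's formula gives, for large $N$,
\[
\phi(S')\le\phi(S)-(a^4-a)r/2+Cr^2\le\phi(S)-a^2/4 .
\]
By a change of variables, the typical points with $\tr S>r$ have conditional probability at most $2^{k^2}e^{-a^2/4}$ on every fiber.

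Thus, outside a set of fibers of probability $o(1)$, the convex set $\{S\succ0,\ \tr S\le r\}$ has conditional probability $1-o(1)$ and contains a typical point. Let $\sigma_*$ be the value of $\sigma$ at such a point. Throughout this set, the Hessian bound gives
\[
|\nabla\phi-\sigma_*I_k|\le a+Cr,\qquad|\sigma-\sigma_*|\le Cr .
\]
The oscillation of $\phi(S)-\sigma_*\tr S$ on the set is therefore at most $2r(a+Cr)\to0$. Moreover $\sigma_*r\ge a^2\to\infty$. Hence the conditional law of $\sigma_*S$ converges in total variation to that of $T_k$, uniformly over these fibers. Since $\sigma/\sigma_*\to1$, this proves Eq. (\ref{schur}).

\subsection{From the Schur Complement to the Eigenvalues}

We work on the event $\tau>0$, whose probability tends to one, and set $X=(\tau M)^{-1}$. Then
\begin{equation}
(k\sigma S)^{-1}=\frac NkQ^*XQ .
\label{corner}
\end{equation}
Take first $k=1$. The scalar $NQ^*XQ$ is tight by Eq. (\ref{schur}). Given $M$, it has mean $\tr X$ and second moment at most $3(\tr X)^2$. By the Paley--Zygmund inequality it is at least $\tr X/2$ with conditional probability at least $1/12$. Therefore $\tr X$ is tight.

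For general $k$, the eigenvalues of the matrix (\ref{corner}) are the nonzero eigenvalues of $(N/k)X^{1/2}\Pi X^{1/2}$. By Eq. (\ref{haar2}) and Weyl's inequality, the $j$ largest of them differ from the $j$ largest eigenvalues of $X$ by $O(k^{-1/2})$ in probability, uniformly for large $N$. Let $N\to\infty$ using Eq. (\ref{schur}), and then $k\to\infty$ using Eq. (\ref{bessel}). The $j$ largest eigenvalues of $X$ converge in law to $1/\mathfrak b_1,\dots,1/\mathfrak b_j$. This proves Theorem \ref{th:genwall}. \done

\subsection{The Force on the Wall for Wigner Matrices}

Let $e^{-\Phi}$ be the density of a smooth Wigner matrix. Eq. (\ref{smooth}) implies $|U'(x)|\le C(1+|x|)$. With the normalization of $e^{-U}$, it also implies $cx^2-C\le U(x)\le C(1+x^2)$. Thus $\Phi$ has bounded Hessian, and
\begin{equation}
c|M|^2-CN^2\le\Phi(M)\le C(|M|^2+N^2),\qquad|\nabla\Phi(M)|\le C(|M|+N).
\label{growth}
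\end{equation}
In particular $\E e^{c|M|^2/2}\le e^{CN^2}$. For any event $\mathcal E$ of probability at least $e^{-CN^2}$, Jensen's inequality then yields
\begin{equation}
\E\big[\,|M|+|\nabla\Phi|\ \big|\ \mathcal E\big]\le C'N .
\label{moments}
\end{equation}

Each wall or index event mentioned in the Introduction contains an operator-norm ball of radius $c\sqrt N$, centered at a matrix of operator norm $O(\sqrt N)$. Such a ball has volume at least $e^{-CN^2}$. Indeed, a suitably scaled and translated Gaussian ensemble gives it probability at least $1/2$ and has density at most $e^{CN^2}$. By Eq. (\ref{growth}), these events have probability at least $e^{-CN^2}$.

For Theorem \ref{th:wall}, note that $\tr\nabla\Phi=\sum_iU'_{ii}(M_{ii})=\tau$. Since $|\tau|\le\sqrt N|\nabla\Phi|$, the ratio $\tau/N^{3/2}$ is tight. By Theorem \ref{th:genwall}, it remains to prove that $\tau\ge cN^{3/2}$ with conditional probability tending to one.

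\medskip
\noindent{\em Case (a).} The diagonal entries are positive, so Eq. (\ref{smooth}) gives $\tau\ge c\tr M-CN$. Let $d=N+\beta N(N-1)/2$ be the number of real coordinates. The multivariate Gamma integral is
\[
\int_{M\succ0}e^{-t\tr M}dM=t^{-d}\pi^{\beta N(N-1)/4}\prod_{i=0}^{N-1}\Gamma(1+\beta i/2)\le t^{-d}N^{d/2}e^{CN^2}.
\]
Taking $t=\sqrt N/\delta$ and using Eq. (\ref{growth}), we find
\[
\Pb[M\succ0,\ \tr M\le\delta N^{3/2}]\le e^{CN^2}\delta^d ,
\]
with $C$ independent of $\delta$. For a small fixed $\delta$, this is negligible compared with the probability of the conditioning event.

\medskip
\noindent{\em Case (b).} By Pr\'ekopa's theorem, the function
\[
Z(w)=\Pb[M\succ w]=\int_{M\succ0}e^{-\Phi(M+wI)}dM
\]
is log-concave. Differentiating gives $-(\ln Z)'(w)=\E[\tau\,|\,M\succ w]$. The standard norm bound for centered sub-Gaussian entries gives $Z(-C\sqrt N)\ge1/2$ for large $C$.

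On the other hand, $Z(\zeta\sqrt N)\le e^{-cN^2}$. To see this, take a bounded Lipschitz function $u\ge0$ that vanishes on $[\zeta,\infty)$ and has positive integral against the semicircle law on $[-2,2]$. By Wigner's theorem, the mean of $N^{-1}\tr u(M/\sqrt N)$ has a positive limit. This statistic is $O(1/N)$-Lipschitz in $M$, so Gaussian concentration for uniformly log-concave measures gives the bound \cite{AGZ}.

Concavity of $\ln Z$ now implies $\E[\tau\,|\,M\succ\zeta\sqrt N]\ge cN^{3/2}$. The conditioned law is still uniformly log-concave, so the Brascamp--Lieb inequality \cite{BL} bounds the conditional variance of $\tau$ by $CN$. This completes the proof of Theorem \ref{th:wall}. \done

As a check, consider the Gaussian weight $\exp(-\beta\tr M^2/2)$ with $\zeta=0$, for which $\tau=\beta\tr M$. The constrained density found in \cite{DM} has mean $\sqrt{8/27}$ in units of $\sqrt N$. Theorem \ref{th:wall} then says that $N^{3/2}\lambda_1$ is asymptotically exponential with rate $\beta\sqrt{8/27}$. This number equals $\beta\theta'(0)$, where $\theta$ is the large deviation function of \cite{DM}, as one would expect.

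\section{The Coulomb Gas in a Convex External Field}

Let $\nu_W$ be the law of $n$ particles $x_1<\dots<x_n$ with density proportional to $e^{-H}$, where
\begin{equation}
H(x)=\sum_iW(x_i)-\beta\sum_{i<j}\ln(x_j-x_i).
\end{equation}
Let $\mathcal W$ be the class of smooth functions on an open interval that tend to $+\infty$ at both ends and whose second derivative is nonnegative and convex. It contains the harmonic potential. It also contains the potential created, between two neighboring charges, by any finite collection of fixed charges. We will have no control over those charges, so we need an estimate that is uniform in $W$.

\begin{proposition}\label{pr:gas}
For every $f$ and $\delta>0$ there are $c>0$ and $n_0$ such that, for all $n\ge n_0$, all $W\in\mathcal W$ and all $s_k\in[-1,1]$,
\begin{equation}
\nu_W\Big[\Big|\sum_ks_k(f_k-\langle f\rangle_\beta)\Big|>\delta n\Big]\le2e^{-cn}.
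\end{equation}
\end{proposition}

\subsection{Concentration and a Priori Bounds}

\begin{lemma}\label{le:conc}
Let $W$ be any convex confining potential and let $F=\sum_ks_kf_k$, with $|s_k|\le1$. For $0<\delta\le1$ we have $\nu_W[|F-\E F|>\delta n]\le2e^{-c\delta^2n}$, where $c$ depends only on $f$.
\end{lemma}

\pf For two configurations $x,x'$, let $r_k=\ln(g_k/g_k')$ be the logarithmic ratios of their gaps. Every term of $H$ is convex. Keeping only the nearest-neighbor terms gives
\[
H(x)+H(x')-2H\Big(\frac{x+x'}2\Big)\ge2\beta\sum_k\ln\cosh(r_k/2).
\]
Also $|F(x)-F(x')|\le C\sum_k|r_k|$. For $|t|\le c$, the quantity $t(F(x)-F(x'))$ is thus at most the left side above plus $Ct^2n$. The Pr\'ekopa--Leindler inequality \cite{BL} gives $\E e^{tF}\,\E e^{-tF}\le e^{Ct^2n}$. By Jensen's inequality $\E e^{t(F-\E F)}\le e^{Ct^2n}$, and Markov's inequality concludes the proof. \done

Proposition \ref{pr:gas} is now reduced to showing that
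\begin{equation}
\sum_k|\E f_k-\langle f\rangle_\beta|=o(n)\quad\text{uniformly in }W\in\mathcal W .
\label{goal}
\end{equation}
Our tool is integration by parts. For a Lipschitz vector field $v$,
\begin{equation}
\E\,\partial_vH=\E\,\dv v,\qquad\partial_vH=\sum_iv_iW'(x_i)-\beta\sum_{i<j}\frac{v_i-v_j}{x_i-x_j}.
\label{ibp}
\end{equation}
There are no boundary terms, because $e^{-H}$ vanishes on the boundary of the ordered region and decays exponentially at infinity.

The class $\mathcal W$ and the observables $f_k$ are invariant under translations and dilations. We may therefore assume that
\begin{equation}
W'(0)=0,\qquad\E\sum_i|W'(x_i)|=n .
\label{norm}
\end{equation}
Three bounds follow from simple choices of $v$.

\medskip
$\bullet$ The fields $v_i=1$ and $v_i=x_i$ give $\E\sum_iW'(x_i)=0$ and $\E\sum_ix_iW'(x_i)\le\beta n^2$. Particles on the positive axis thus contribute $n/2$ to the sum in Eq. (\ref{norm}), and those beyond $4\beta n$ contribute at most $n/4$. Since $W'$ is nondecreasing, $W'\ge1/4$ at all points of its domain beyond $4\beta n$. The same argument applies on the left. Hence $\E\sum_i|x_i|\le Cn^2$.

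\medskip
$\bullet$ Let $n_J$ be the number of particles in an interval $J$ of length $\ell$. Take $v_i=u(x_i)$, where $u'={\bf 1}_J$ and $|u|\le\ell/2$. This gives $\E[n_J+\beta n_J(n_J-1)/2]\le\ell n/2$, so $\E n_J\le\sqrt{\ell n}$.

\medskip
$\bullet$ The field $v_i={\bf 1}_{i>k}$ gives $\E[1/g_k]\le n$. With probability at least $1-1/n$, all gaps are therefore at least $n^{-3}$.

\medskip
Fix a large number $A$. Define the interval $J_0=\{x:|x|\le An,\ |W'(x)|\le A\}$. For $r=1,\dots,5$, let $J_r$ consist of its points at distance at least $rn/A^2$ from its endpoints. Eq. (\ref{norm}) and the first two bounds give
\begin{equation}
\E\,\#\{i:x_i\notin J_5\}\le Cn/A ,
\label{inside}
\end{equation}
with an absolute constant $C$. Because $W''$ is convex, it is at least $W''(x)$ on one whole side of any point $x$. Integrating over a length $n/A^2$ on that side gives
\begin{equation}
0\le W''\le2A^3/n\quad\text{on }J_1.
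\label{flat}
\end{equation}
In the next subsection, constants may depend on $A$ but not on $W$.

\subsection{Force Balance and Rigidity}

Put $Y=n^{1/4}$. Up to sign, the force on particle $k$, regularized at scale $\eta$, is
\begin{equation}
R_k(\eta)=W'(x_k)+\beta\sum_j\frac{x_j-x_k}{(x_j-x_k)^2+\eta^2}.
\end{equation}

\begin{lemma}\label{le:force}
With probability at least $1-1/n$, we have $|R_k(\eta)|\le C\eta^{-1}\ln n$ for all $k$ with $x_k\in J_4$ and all $\eta\in[n^{-4},Y]$.
\end{lemma}

\pf Choose smooth cutoffs with values in $[0,1]$ and derivatives $O(1/n)$. The first, $\chi$, equals one on $J_2$ and is supported in $J_1$. The second, $\chi_0$, equals one on $J_4$ and is supported in $J_3$. For fixed $k$ and $\eta\le Y$, set
\[
u_j=x_j-x_k,\qquad P_j=\frac1{u_j^2+\eta^2},\qquad P=\sum_jP_j\ge\eta^{-2},
\]
\[
v_j=\eta\,\chi_0(x_k)\chi(x_j)\frac{P_j}P,\qquad\xi=\eta\,\chi_0(x_k)R_k(\eta).
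\]
We claim the deterministic estimates
\begin{equation}
\dv v=O(1),\qquad\partial_vH=\xi+O(1),\qquad\partial_v\xi=O(1).
\label{three}
\end{equation}
To check them we may assume $x_k\in J_3$. The first follows from $|dP_j/du_j|\le P_j/\eta$ and $\sum_jP_j/P=1$.

For the second, consider the function $x\mapsto(1-\chi(x))/((x-x_k)^2+\eta^2)$. It is $O(n^{-2})$ and has Lipschitz constant $O(n^{-3})$. Replacing $\chi$ by one in the pair sum of Eq. (\ref{ibp}) therefore costs $O(\eta^3/n)$. After this replacement we use the identity
\[
-\frac1P\sum_{i<j}\frac{P_i-P_j}{x_i-x_j}=\frac1P\sum_{i<j}P_iP_j(u_i+u_j)=\sum_jP_ju_j-\frac1P\sum_jP_j^2u_j .
\]
Its last term is at most $1/(2\eta)$ in absolute value. For the external field, Eq. (\ref{flat}) and the inequality $\sum_jP_j|u_j|\le\sqrt{nP}$ give
\[
\Big|\frac1P\sum_j\chi(x_j)P_jW'(x_j)-W'(x_k)\Big|\le C\frac\eta{\sqrt n}+C\frac{\eta^2}n\le\frac C\eta .
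\]
This proves the second estimate.

For the third, we have $v_j\ge0$, $\sum_jv_j\le\eta$ and $v_k\le1/(\eta P)$. Hence
\[
\eta|\partial_vR_k|\le\eta W''(x_k)v_k+\beta\eta\sum_j(v_j+v_k)P_j=O(1).
\]
The term in which $\chi_0$ is differentiated is at most $C(A+\beta\sqrt{nP})/(nP)=O(1)$. This proves Eq. (\ref{three}).

Now apply Eq. (\ref{ibp}) to the field $v\sinh\xi$. We obtain $\E[\xi\sinh\xi]\le C\,\E\cosh\xi$. Both sides are finite because $\xi$ is bounded for fixed $n$. Since $\xi\sinh\xi\ge(C+1)\cosh\xi-C'$, we conclude that $\E\cosh\xi\le C'$.

On $[n^{-4},Y]$, the function $R_k$ has Lipschitz constant at most $\beta n^9$. A union bound over $k$ and over a grid of spacing $n^{-10}$ completes the proof. \done

The next lemma says that a typical block sees essentially the same field, whatever $W$ may be. Put $m=\lfloor n^{1/20}\rfloor$. Choose $k$ uniformly from $\{1,\dots,n-m-1\}$, independently of the particles. Condition on $k$ and on all particles other than $x_{k+1},\dots,x_{k+m}$, and map $(x_k,x_{k+m+1})$ affinely onto $(0,1)$. The images $t_1,\dots,t_m$ of the block have the law $\nu_V$, for a convex potential $V$ determined by the conditioning.

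\begin{lemma}\label{le:block}
With probability tending to one, uniformly in $W\in\mathcal W$, the potential satisfies
\begin{equation}
\Big|V'(t)-\beta m\ln\frac t{1-t}\Big|\le\frac{\ln^3n}{\min(t,1-t)}\qquad(0<t<1),
\label{field}
\end{equation}
and the block belongs to the set
\[
\mathcal R=\big\{|t_i-i/m|\le m^{-1}\ln^3n\ \text{ and }\ n^{-4}\le t_i\le1-n^{-4}\ \text{ for all }i\big\}.
\]
\end{lemma}

\pf Put $L=m^2$ and $D=\ln^2n$. Call $k$ {\em regular} if $x_{k-L},x_{k+L}\in J_5$ and $x_{k+L}-x_{k-L}\le A^2L$. Over the labels satisfying the first condition, these lengths sum to at most $4LAn$. Together with Eq. (\ref{inside}), this shows that $k$ is regular with probability at least $1-C/A-o(1)$, with an absolute constant $C$.

We prove both conclusions for large $n$, assuming that $k$ is regular, that Lemma \ref{le:force} holds, and that all gaps are at least $n^{-3}$. This suffices because $A$ is arbitrary and the conclusions do not involve it.

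\medskip
{\em Positions.} Introduce the smoothed counting function
\[
\vartheta_\eta(x)=\sum_j\Big(\frac12+\frac1\pi\arctan\frac{x-x_j}\eta\Big).
\]
The gap bound gives $\vartheta_\eta(x_i)=i+O(1)$ at $\eta=n^{-4}$. Also $\pi\beta\,\partial_\eta\vartheta_\eta(x_i)=R_i(\eta)-W'(x_i)$. Integrating up to $\eta=Y$ and using Lemma \ref{le:force}, we get
\begin{equation}
\vartheta_Y(x_i)+\frac Y{\pi\beta}W'(x_i)=i+O(D)\qquad(x_i\in J_4).
\label{count}
\end{equation}
Let $\rho=\vartheta_Y'(x_k)\le n$ and $y_j=\rho(x_{k+j}-x_k)$. We have $|\vartheta_Y''|\le\vartheta_Y'/Y$. Taylor's formula and Eqs. (\ref{flat}) and (\ref{count}) therefore give
\begin{equation}
|y_j-j|\le CD+C\frac{y_j^2}{\rho Y}\qquad\text{whenever }|y_j|\le\rho Y.
\label{taylor}
\end{equation}
In this range $|j|\le C|y_j|+CD$. Taking $j=L$ and using regularity shows that $\rho\ge c$.

For $|j|\le L$ we have $|y_j|/(\rho Y)\le A^2L/Y$, and $L^2/Y\to0$. This gives the first of the two bounds
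\begin{equation}
|y_j-j|\le CD\quad(|j|\le L),\qquad\sum_{|j|>L}y_j^{-2}\le C/L.
\label{rigid}
\end{equation}
For the second bound, the terms with $|y_j|\le\rho Y$ satisfy $|y_j|\ge c|j|$. By the definition of $\rho$, the other terms sum to at most $2\pi/(\rho Y)$.

Write $b=y_{m+1}=m+O(D)$, so that $t_i=y_i/b$. Eq. (\ref{rigid}), the gap bound and the inequality $x_{k+m+1}-x_k\le A^2L$ show that the block lies in $\mathcal R$.

\medskip
{\em The distant charges.} In the variable $y\in(0,b)$, the derivative of the external potential of the block is
\begin{equation}
\beta\sum_{j=-L}^0\frac1{y_j-y}+\beta\sum_{j=m+1}^L\frac1{y_j-y}+\Psi(y),
\label{split}
\end{equation}
where
\[
\Psi(y)=\frac1\rho W'(x_k+y/\rho)+\beta\sum_{|j|>L}\frac1{y_j-y}.
\]
For $|j|>L$ we have $|y_j|\ge L/2\ge2b$. Eqs. (\ref{flat}) and (\ref{rigid}) thus give $|\Psi'|\le C/L$ on $[0,b]$. To estimate $\Psi(0)$, apply Lemma \ref{le:force} at $\eta=m/\rho\in[n^{-4},Y]$:
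\[
\frac{W'(x_k)}\rho+\beta\sum_j\frac{y_j}{y_j^2+m^2}=O\Big(\frac{\ln n}m\Big).
\]
The counting function of $(y_j)_{|j|\le L}$ differs by $O(D)$ from that of Lebesgue measure on $[-L,L]$. The function $y/(y^2+m^2)$ is odd and has total variation $2/m$. The terms with $|j|\le L$ therefore sum to $O(D/m)$. Replacing each remaining term by $1/y_j$ costs at most $m\sum_{|j|>L}y_j^{-2}=O(1/m)$. Hence $\Psi=O(D/m)$ on $[0,b]$.

\medskip
{\em The nearby charges.} Compare the two sums in Eq. (\ref{split}) in the same way with integrals over $[-L,0]$ and $[b,L]$. The errors are $O(D/y)$ and $O(D/(b-y))$. The two integrals, including their factor $\beta$, add up to
\[
\beta\ln\frac y{b-y}+\beta\ln\frac{L-y}{L+y},
\]
and the second term is $O(1/m)$. Finally, change variables to $t=y/b$ and use $b=m+O(D)$. This gives Eq. (\ref{field}) with $CD$ in place of $\ln^3n$. \done

\subsection{Comparison with the Gaussian Gas}

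By Lemma \ref{le:block} and Markov's inequality, there is a sequence $\gamma_n\to0$, independent of $W$, with the following property. With probability at least $1-\gamma_n$, the potential $V$ satisfies Eq. (\ref{field}) and $\nu_V[\mathcal R]\ge1-\gamma_n$. Call such a potential {\em good}.

Let $V$ and $\widetilde V$ be good. Each point of $(0,1)$ lies in at most $2\ln^3n+1$ of the intervals $|t-i/m|\le m^{-1}\ln^3n$. By Eq. (\ref{field}), the oscillation of $\sum_i(V-\widetilde V)(t_i)$ on $\mathcal R$ is at most
\[
(2\ln^3n+1)\int_{n^{-4}}^{1-n^{-4}}\frac{2\ln^3n}{\min(t,1-t)}\,dt\le C\ln^7n .
\]
Comparing the two laws conditioned on $\mathcal R$, we obtain for every event $\mathcal B$
\begin{equation}
\nu_V[\mathcal B]\le\gamma_n+2e^{C\ln^7n}\,\nu_{\widetilde V}[\mathcal B].
\end{equation}
Let $F=\sum_is_if_i$ be an observable of the $m$-particle block, and take $\mathcal B=\{|F-\E_{\widetilde V}F|>m^{3/4}\}$. Lemma \ref{le:conc} gives $\nu_{\widetilde V}[\mathcal B]\le2e^{-c\sqrt m}$. Since $\sqrt m\gg\ln^7n$, we get $\nu_V[\mathcal B]\to0$. As $|F|\le m$ and the signs $s_i$ are arbitrary,
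\begin{equation}
\sum_i|\E_Vf_i-\E_{\widetilde V}f_i|=o(m)
\label{compare}
\end{equation}
uniformly over good pairs.

Now draw $\widetilde V$ from a random block of the Gaussian gas $W(x)=x^2/2$. It is good with probability $1-o(1)$. Because the block starts at a uniform label and $m=o(n)$, Eq. (\ref{GM}) shows that the average of $\E_{\widetilde V}f_i$ is $\langle f\rangle_\beta+o(1)$, uniformly in $i$. Averaging Eq. (\ref{compare}) over $\widetilde V$ gives
\[
\sum_i|\E_Vf_i-\langle f\rangle_\beta|=o(m)
\]
for every good $V$. Averaging once more, over a random block of $\nu_W$, gives Eq. (\ref{goal}). Proposition \ref{pr:gas} follows. \done

\section{The Bulk of the Constrained Spectrum}

We return to matrices and again state the result without independence.

\begin{theorem}\label{th:genbulk}
Fix $C>0$ and $0<\epsilon<1$. For each $N$, let $I$ be a closed interval, possibly unbounded, and let $\mathcal K$ be the set of matrices with spectrum in $I$. Let $\mathcal E$ be an event determined by $(\lambda_k)_{k\in\Lambda}$, where $\Lambda$ is deterministic and $|\Lambda|\le N^{1-\epsilon}$. Suppose that $M$ has density proportional to $e^{-\Phi}$ on $\mathcal K\cap\mathcal E$, where $\Phi\in C^2$ and
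\begin{equation}
\nabla^2\Phi\le N^{1-\epsilon}\ \text{ on }\mathcal K,\qquad\E|M|\le CN,\qquad\E|\nabla\Phi|\le CN^{2-\epsilon}.
\label{hyp}
\end{equation}
Then Eq. (\ref{univ}) holds for every $f$ and all deterministic $s_k\in[-1,1]$.
\end{theorem}

Theorem \ref{th:bulk} is the case $I=\mathbb R$, by Eq. (\ref{moments}).

\subsection{Monotonicity of the Effective Force}

Put $K=N^{1-\epsilon}$. By the Weyl integration formula, the ordered eigenvalues have density proportional to
\begin{equation}
{\bf 1}_{\mathcal E}\prod_{i<j}(\lambda_j-\lambda_i)^\beta\exp\Big(-\frac K2|\lambda|^2+G(\lambda)\Big)
\label{jpdf}
\end{equation}
on $I^N$, where
\[
G(\lambda)=\ln\int\exp\Big(\frac K2|\lambda|^2-\Phi\big(O\,{\rm diag}(\lambda)\,O^*\big)\Big)dO
\]
and $dO$ is Haar measure on the orthogonal or unitary group.

We cannot compute $G$, but we need only two of its properties. It is symmetric, by invariance of Haar measure. It is convex, because the exponent is convex in $\lambda$ for each $O$ and H\"older's inequality preserves this property. Comparing $\lambda$ with the vector obtained by exchanging two coordinates gives $(\partial_iG-\partial_jG)(\lambda_i-\lambda_j)\ge0$. The forces $a_k=\partial_kG(\lambda)$ therefore satisfy
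\begin{equation}
a_1\le a_2\le\dots\le a_N .
\label{mono}
\end{equation}
Differentiating under the integral gives $|\nabla G|\le K|\lambda|+\E[\,|\nabla\Phi|\,|\,\lambda]$. Hence $\E|\nabla G|\le CKN$.

Divide the labels into consecutive blocks of size $n=\lfloor N^{\epsilon/4}\rfloor$. Discard the remainder, the first and last blocks, and all blocks that meet $\Lambda$. This removes $o(N)$ labels. For a remaining block $B=\{k+1,\dots,k+n\}$, put
\[
\ell_B=\lambda_{k+n+1}-\lambda_k,\qquad\omega_B=a_{k+n}-a_{k+1}.
\]
Call the block {\em flat} if
\begin{equation}
n\ell_B\omega_B\le1,\qquad\ell_B\le N,\qquad|a_{k+1}|\le N^3 .
\end{equation}

Most blocks are flat. To see this, put $h=\ln N$. With probability $1-O(1/h)$, we have $|\lambda|\le hN$ and $|\nabla G|\le hKN$. Both sequences $(\lambda_k)$ and $(a_k)$ are monotone, so on this event
\[
|\lambda_k|\le h^2\sqrt N,\qquad|a_k|\le h^2K\sqrt N\qquad(N/h^2\le k\le N-N/h^2).
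\]
Over the blocks lying, with their two neighboring labels, in this range, we get $\sum_B\ell_B\le4h^2\sqrt N$ and $\sum_B\omega_B\le2h^2K\sqrt N$. All but a fraction $O(1/h)$ of the blocks thus satisfy $\ell_B\le h^3n/\sqrt N$ and $\omega_B\le h^3Kn/\sqrt N$. For these blocks
\[
n\ell_B\omega_B\le h^6n^3K/N\le h^6N^{-\epsilon/4}\longrightarrow0 ,
\]
so they are flat.

\subsection{Reduction to the Coulomb Gas}

Fix a remaining block and condition on the eigenvalues outside it. This fixes $\ell=\ell_B$, and we may assume $\ell\le N$. Since the block avoids $\Lambda$, its eigenvalues range over the whole simplex
\[
\Delta=\{\lambda_k<x_1<\dots<x_n<\lambda_{k+n+1}\}.
\]
Regard $G$ as a function of $x\in\Delta$. By Eq. (\ref{jpdf}), the conditional law is proportional to $e^{G(x)}\nu_{W_0}(dx)$, where we define, for real $q$,
\[
W_q(x)=\frac K2x^2-qx-\beta\sum_{j\notin B}\ln|x-\lambda_j| .
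\]
Each $W_q$, on the interval $(\lambda_k,\lambda_{k+n+1})$, belongs to $\mathcal W$.

Let $\mathcal Q$ be the set of integer multiples of $1/(n\ell)$ in $[-N^3,N^3]$. It has at most $3nN^4$ elements. For $q\in\mathcal Q$, let $G_q$ be the largest function of the form ${\rm const}+q\sum_ix_i$ that lies below $G$ on $\Delta$.

Suppose the block is flat at $x$. By Eq. (\ref{mono}), some $q\in\mathcal Q$ satisfies $|\partial_iG(x)-q|\le2/(n\ell)$ for all $i=1,\dots,n$. Convexity gives
\[
G(x')\ge G(x)+q\sum_i(x_i'-x_i)-2\qquad(x'\in\Delta),
\]
and hence $G_q(x)\ge G(x)-2$. We have shown that
\begin{equation}
e^G\,{\bf 1}_{\rm flat}\le e^2\sum_{q\in\mathcal Q}e^{G_q},\qquad e^{G_q}\le e^G .
\label{net}
\end{equation}

Let $\mathcal B$ be the event that $|\sum_is_i(f_i-\langle f\rangle_\beta)|>\delta n$, where the sum includes the observables that depend only on the block. The probability measure proportional to $e^{G_q}\nu_{W_0}$ is $\nu_{W_q}$. Eq. (\ref{net}) and Proposition \ref{pr:gas} therefore give
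\[
\Pb\big[\mathcal B\cap\{B\text{ is flat}\}\ \big|\ (\lambda_j)_{j\notin B}\big]\le e^2\sum_{q\in\mathcal Q}\nu_{W_q}[\mathcal B]\le6e^2nN^4e^{-cn}.
\]
By a union bound, with probability tending to one no flat block has a deviation larger than $\delta n$. The other blocks, the discarded labels and the observables that straddle two blocks contribute $o(N)$ in probability. Since $\delta$ is arbitrary, Theorem \ref{th:genbulk} is proved. \done

We add three observations.

\medskip
$\bullet$ Let $M=M_0+\sqrt t\,M_1$, where $M_0$ is any deterministic self-adjoint matrix with $|M_0|\le CN$ and $M_1$ is a GOE or GUE matrix with off-diagonal variance one. Eq. (\ref{hyp}) holds for $N^{-1+2\epsilon}\le t\le1$. At such times, Dyson Brownian motion has thus equilibrated the spacing ratios at all but $o(N)$ labels. The theorem of \cite{LSY} gives a stronger conclusion, at a fixed energy, but assumes regularity of the initial density of states. No such assumption is needed here.

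\medskip
$\bullet$ Consider a fixed number $r$ of matrices with joint weight $\exp[-N\tr\mathcal P(M_1/\sqrt N,\dots,M_r/\sqrt N)]$, restricted to operator norms at most $R\sqrt N$. Here $R$ is fixed and $\mathcal P$ is any fixed self-adjoint polynomial. Conditionally on $M_2,\dots,M_r$, the matrix $M_1$ satisfies Eq. (\ref{hyp}) with uniform constants. Since Theorem \ref{th:genbulk} holds along every sequence of such laws, Eq. (\ref{univ}) holds for $M_1$ at any coupling strength. The finer universality results of \cite{FG} require weak coupling.

\medskip
$\bullet$ The scale $N$ is the natural limit for the Hessian bound. A complex Gaussian matrix whose imaginary parts have variance of order $1/N$ has a Hessian of order $N$, and its local statistics lie in the crossover between the GOE and the GUE \cite{PM}.

\section{Conclusions}

We have shown that the local statistics of the constrained Gaussian ensembles persist when the entries have any densities satisfying Eq. (\ref{smooth}). The results are the following.

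\medskip
\noindent$(i)$ For such a matrix conditioned to be positive definite, the lowest eigenvalues are of order $N^{-3/2}$ and converge, after scaling, to the Bessel process. The entry laws appear only through the scale $\tau$. The same holds for a wall at any $\zeta\ge0$, and at any $\zeta>-2$ for standardized uniformly log-concave entries.

\medskip
\noindent$(ii)$ Under one wall, two walls or a prescribed index, the spacing ratios have the Gaudin--Mehta law at all but $o(N)$ labels.

\medskip
\noindent$(iii)$ The wall and bulk conclusions extend to dependent entries under the hypotheses of Theorems \ref{th:genwall} and \ref{th:genbulk}, respectively.

\medskip
Several questions remain. We have not treated discrete or uniformly distributed entries, a single prescribed bulk label, the soft edge of the constrained spectrum, or the edge statistics with two walls. For nonconvex $U$ and $-2<\zeta<0$, Theorem \ref{th:genwall} reduces hard-edge universality to the estimate $\tau\gg N$, which we have not proved in that range.

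\end{document}
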